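# Conformal Calibration from Score Intervals: A Sharp Golden-Ratio Lower Bound on the Total Coverage Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Under distribution shift, an unlabeled test input still reveals which values its nonconformity score can take. Correia and Louizos used this information to bound the total coverage gap, the coverage error averaged over all target levels, and to learn calibration weights. We determine how far their bound and their weights can be improved. Let $\omega$ be the probability that the score ranges of two independent test inputs overlap. If each score may lie anywhere in its range, the smallest worst-case total coverage gap of thresholds chosen without test labels lies between $\omega/(4\varphi)$ and $\omega/4$, where $\varphi$ is the golden ratio. This holds for every distribution of the ranges, and neither constant can be improved. Under a concavity condition the value is exactly $\omega/4$. When the endpoints of the ranges have no atoms, calibrating on their equal mixture gives worst-case gap $\omega/4$, which never exceeds the Correia–Louizos bound. In the same interval model this rule is within a factor $\varphi$ of optimal, whereas exactly minimizing their bound can lose a factor arbitrarily close to $2$.

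## 1 Introduction

Conformal prediction [16] turns a nonconformity score into prediction sets by choosing one threshold for each target coverage level. After a distribution shift, the calibration data may point to the wrong thresholds, and test labels with which to correct them are often unavailable. Correia and Louizos [7] observed that unlabeled test inputs confine the test score distribution between two auxiliary distributions. From this sandwich they derived an upper bound on the *total coverage gap*, which they minimize over weights on the calibration data. They conjectured that the bound can be tightened.

This paper gives the corresponding lower bounds. At a single coverage level the problem is elementary, because the worst case is one side of the sandwich. The total gap is harder. One test distribution has to serve at all levels, and a calibration rule can exploit this to beat the average of the single-level limits. We show that, for interval-valued scores, the largest possible gain is exactly the golden ratio $\varphi=(1+\sqrt5)/2$.

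Let $V$ be the minimax total coverage gap of threshold rules, and let $\omega$ be the probability that two independent score ranges overlap. Our contributions are as follows.

1. We prove that $\omega/(4\varphi)\le V\le\omega/4$ whenever the feasible scores of each input form an interval, and that both constants are sharp. This includes the case where only the sandwich is known. The lower bound holds on every instance, even with unlimited unlabeled data.
2. We show that $V=\omega/4$ for interval scores under a concavity condition. This gives the exact value of the sandwich problem for both auxiliary pairs used in [7], assuming atomless scores for the second pair.
3. For interval scores with atomless endpoints, we give a closed-form rule whose approximation factor is exactly $\varphi$. The corresponding factor for minimizing the bound of [7] is exactly $2$.

Section 2 sets up the problem, and Section 3 states the bounds. Section 4 turns them into calibration weights. Section 5 discusses related work, Section 6 gives the examples that prove sharpness, and Section 7 concludes.

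## 2 Background

### 2.1 Conformal Prediction

Fix a score $s:\mathcal X\times\mathcal Y\to\mathbb R$, and write $u=1-\alpha$ for the target coverage. A *threshold rule* is a nondecreasing map $q:(0,1)\to[-\infty,\infty]$. At level $u$ it returns the set $\{y:s(x,y)\le q(u)\}$. The quantile function of any weighted distribution of calibration scores is such a rule. If the test score has CDF $F$, the total coverage gap of $q$ is

$$\Delta(q,F)=\int_0^1|F(q(u))-u|\,du .$$

Suppose $q$ is the quantile function of a calibration score distribution with a density. Then $\Delta(q,F)$ is the weighted CDF distance in [7, Theorem 3.2]. It exceeds their $n$-sample gap $\Delta_{P,Q}$ by at most $1/(2\sqrt n)+1/n$ (Appendix A.5), so our lower bounds also apply to $\Delta_{P,Q}$ with this correction.

Given CDFs $F^\uparrow\le F\le F^\downarrow$, the tighter of the two label-free bounds in [7, Theorem 3.3] becomes, after a change of variables,

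$$\Delta(q,F)\le B(q):=\int_0^1\Big[\big(F^\downarrow(q(u))-u\big)_++\big(u-F^\uparrow(q(u))\big)_+\Big]du. \tag{1}$$

In this form the inequality holds for every threshold rule.

### 2.2 Optimal Transport: Couplings and Selections

We use two facts about couplings. First, the monotone coupling minimizes $\mathbb E|Z-Z'|$ among couplings of two distributions on the line. The minimum is the $L^1$ distance between their quantile functions, and also between their CDFs. The second fact is a continuous form of Hall's marriage theorem.

**Theorem 2.1** (Artstein [2]). *Let $\Xi$ be a random nonempty compact subset of $\mathbb R$, and let $\nu$ be a probability measure on $\mathbb R$. There is a coupling of $\Xi$ with $S\sim\nu$ such that $S\in\Xi$ almost surely if and only if $\nu(O)\ge\mathbb P(\Xi\subset O)$ for every open set $O$.*

## 3 Theoretical Results

All proofs not given here are in Appendix A.

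A test input $X$ determines a nonempty compact set $\mathbf s(X)\subset\mathbb R$ of feasible scores. Its *range* is $[L,R]$, where $L=\min\mathbf s(X)$ and $R=\max\mathbf s(X)$. Let $F^\downarrow$ and $F^\uparrow$ be the CDFs of $L$ and $R$, and put $M=(F^\downarrow+F^\uparrow)/2$.

Let $\mathcal F$ be the set of CDFs of random variables $S$ with $S\in\mathbf s(X)$ almost surely, where $S$ may be random given $X$. These are the test score distributions compatible with the unlabeled data. We study

$$V=\inf_q\sup_{F\in\mathcal F}\Delta(q,F).$$

We speak of *interval scores* when $\mathbf s(X)=[L,R]$. This covers three settings considered in [7].

- **Only the sandwich is known.** Couple $L$ and $R$ through their quantile functions. Then $\mathcal F$ consists of all CDFs between $F^\uparrow$ and $F^\downarrow$, which is the hypothesis of (1).
- **Continuous labels or perturbations.** A continuous score maps a compact connected feasible set onto an interval.
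- **Ambiguous ground truth** [13]. The score is an unknown convex combination of the class scores.

**Definition 3.1** (Overlap). With $[L',R']$ an independent copy of $[L,R]$, let

$$\omega=\mathbb P\big([L,R]\cap[L',R']\ne\emptyset\big)=2\,\mathbb P(L'\le R)-1 .$$

The overlap depends only on the two auxiliary distributions. In the absence of ties it equals $2\,\mathrm{AUC}-1$, where AUC is the area under their ROC curve.

### 3.1 Upper Bound on the Total Coverage Gap

Both $F^\downarrow$ and $F^\uparrow$ belong to $\mathcal F$. The minimax gap at the single level $u\in[0,1]$ is therefore

$$h(u)=\inf_{t\in[-\infty,\infty]}d(t,u),\qquad d(t,u)=\max\{F^\downarrow(t)-u,\ u-F^\uparrow(t)\}. \tag{2}$$

We call $h$ the *gap profile*.

**Proposition 3.2.** *For arbitrary feasible sets, $\int_0^1h=\omega/4$, and every threshold rule $q$ satisfies*

$$V\le\frac\omega4\le B(q)\le2\sup_{F\in\mathcal F}\Delta(q,F). \tag{3}$$

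*If $L$ and $R$ have no atoms, the rule $q=M^{-1}$ has worst-case gap $h(u)$ at each level $u$, and worst-case total gap exactly $\omega/4$.*

Thus $\omega/4$ is at least as good as (1) under any weights. It is also the limit of every argument that bounds each level separately and then integrates. Taking the infimum over $q$ in (3) gives $V\ge\omega/8$.

### 3.2 Lower Bound on the Total Coverage Gap without Labels

Our main result determines how much can be gained by treating the levels jointly.

**Theorem 3.3.** *For every distribution of interval scores, there are $F_1,F_2\in\mathcal F$ such that every threshold rule $q$ satisfies*

$$\frac{\Delta(q,F_1)+\Delta(q,F_2)}2\ \ge\ \frac{\omega}{4\varphi}. \tag{4}$$

*Consequently,*

$$\frac{\omega}{4\varphi}\le V\le\frac\omega4 .$$

*Neither constant can be improved, even for atomless $L$ and $R$.*

The two alternatives have the same input distribution. Hence any method that builds a threshold rule $\hat q$ from labeled source data, unlabeled test data and internal randomness has the same output distribution under both. By (4), $\mathbb E\,\Delta(\hat q,F_i)\ge\omega/(4\varphi)$ for at least one $i$, whatever the sample sizes.

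The obvious choice $(F_1,F_2)=(F^\uparrow,F^\downarrow)$ does not prove (4). Against that pair, a rule can move its thresholds to places where the sandwich is narrower, and this can halve its gap. Our pair follows the sandwich except on certain *ramps*, where the sandwich widens or narrows. There, one of the two CDFs leaves its boundary and jumps over coverage values that the rule would like to use. We place the jumps with the rising sun construction of Riesz [12], and Theorem 2.1 shows that the result is feasible for every joint law of $(L,R)$.

**Remark 3.4** (Ties). The CDFs $F_1$ and $F_2$ may have atoms. If $R$ has no atoms, however, the lower bounds on $V$ in Theorems 3.3 and 3.6 remain true when $\mathcal F$ is restricted to continuous CDFs (Appendix A.5). Random tie-breaking then does not evade them.

**Remark 3.5** (Finite label sets). Given any joint law of $(L,R)$, draw $S_1\sim F_1$ and $S_2\sim F_2$ inside $[L,R]$. Take the input to be $(L,S_1,S_2,R)$, with four labels having these four scores. Then (4) holds for this four-class problem. It need not hold for every finite label set: Section 6.3 gives a binary problem with $V=\omega/8$.

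### 3.3 Exact Value for Concave Profiles

**Theorem 3.6.** *For interval scores with a concave gap profile, $V=\omega/4$. The profile is concave in each of the following cases:*

1. *$\omega=1$;*
2. *$L$ and $R$ have no atoms, and the likelihood ratio $dF^\downarrow/dF^\uparrow$ exists and is nonincreasing.*

This applies to both auxiliary pairs of [7], where there are $K$ classes and $s(x,y)=1-f(y\mid x)$.

**The $(\min,\max)$ pair.** Every range contains $1-1/K$, so $\omega=1$. By (3), the exact value of (1) is at least $1/4$ for every classifier and every choice of weights. (The two smaller entries for this pair in [7, Table 5] are kernel and grid approximations.) If only the sandwich is known, then $V=1/4$. A rule that ignores the data attains this value: return the empty set for $u<1/2$ and all labels otherwise.

**The $(f,U)$ pair.** Here $F^\uparrow$ and $F^\downarrow$ describe the score of a uniform label $Y'$ and of a label drawn from $f$. Their likelihood ratio is $K(1-t)$, which is decreasing. Suppose $Z=Kf(Y'\mid X)$ has no atoms, and let $Z'$ be an independent copy. Since $\mathbb EZ=1$, the sandwich problem has value

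$$V=\frac{2\,\mathbb E[Z\,\mathbf 1(Z\ge Z')]-1}{4}=\frac{\mathbb E|Z-Z'|}{8}.$$

This is one quarter of the Gini coefficient of the predicted probabilities.

## 4 Learning

Proposition 3.2 suggests calibrating on the equal mixture of the two auxiliary distributions. This requires only sorting.

> **Algorithm 1: Equal-mixture weights**
>
> **Input:** sorted calibration scores $s_1\le\dots\le s_n$ and $m$ unlabeled test inputs.
>
> 1. Compute the range $[L_j,R_j]$ of each unlabeled input, and pool the $2m$ endpoints.
> 2. Set $s_0=-\infty$ and $s_{n+1}=+\infty$. Let $w_i$ be the fraction of endpoints in $(s_{i-1},s_i]$.
> 3. Return the quantile function $\hat q_w$ of $\sum_{i=1}^{n+1}w_i\delta_{s_i}$.

If thresholds need not be calibration scores, one can use the quantile function $\hat q$ of the pooled endpoints directly.

**Proposition 4.1.** *Suppose $L$ and $R$ have no atoms and the unlabeled inputs are i.i.d. Then*

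$$\mathbb E\sup_{F\in\mathcal F}\Delta(\hat q,F)\le\frac\omega4+\frac{\pi}{8\sqrt m}.$$

*For fixed calibration scores, $\hat q_w$ satisfies the same bound with the extra term $\max_i\{F^\downarrow(s_i)-F^\downarrow(s_{i-1})\}$.*

For interval scores, the leading term is at most $\varphi V$, and it equals $V$ when the profile is concave. By comparison, (1) and (3) show that an exact minimizer of $B$ has worst-case gap at most $2V$. Sections 6.1 and 6.2 show that neither factor can be lowered.

## 5 Related Work

Weighted conformal prediction was developed for covariate shift by Tibshirani et al. [14], and for general departures from exchangeability by Barber et al. [4]. Xu et al. [17] bound the coverage gap by a Wasserstein distance between score distributions. The closest work is that of Correia and Louizos [7], from which we take the total coverage gap, the sandwich and the auxiliary pairs. They prove upper bounds only.

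Robust methods guarantee one-sided coverage over $f$-divergence balls [5] or Lévy–Prokhorov balls [1]. The latter paper computes the exact worst-case coverage at a given threshold. With partial labels, Cauchois et al. [6] calibrate on the smallest feasible score. Javanmardi et al. [10] consider the largest feasible score and also the pool of all feasible scores, which is close in spirit to Algorithm 1.

Several lower bounds appeared after [7]. Han et al. [8] show that classwise coverage without test labels has a cost in set size under unrestricted shift. Isaev et al. [9] find minimax rates for threshold calibration under a known covariate shift. Pournaderi [11] constructs instances on which threshold rules that see only compressed covariates must incur a coverage error. Like [11], we use indistinguishable alternatives and measure the error of the realized threshold. These results concern one coverage level at a time. Theorem 3.3 treats all levels jointly and holds for every distribution of score intervals. We know of no earlier sharp lower bound of this kind.

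Our tools are classical. Besides [2] and [12], the identity $\int h=\omega/4$ is a form of the area formula for ROC curves [3]. Distributions that alternate between following the boundary of a CDF band and jumping across it also arise when bounding expectations over probability boxes [15].

## 6 Examples

All examples are computed exactly. From now on $\kappa=1/\varphi$, so that $\kappa^2+\kappa=1$.

### 6.1 The golden ratio is sharp

Let $J$ be uniform on $\{1,\dots,N\}$, let $A$ be Bernoulli with mean $\kappa$, and let $\xi$ be uniform on $[0,1/4]$, all independent. Take the interval scores $[J-\xi,\ J+A+\xi]$. Two ranges overlap exactly when their indices agree, or when the indices are adjacent and the lower one has $A=1$. Hence

$$\omega=\frac1N+\frac{2\kappa(N-1)}{N^2}.$$

For $j=0,\dots,N$, every $F\in\mathcal F$ satisfies $j-\kappa\le NF(j+\frac12)\le j$. Set $q(u)=j+\frac12$, where $j$ is the integer nearest to $Nu+\kappa/2$. Each value of $j$ contributes at most

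$$\frac1{N^2}\max_{|y|\le\kappa/2}\int_{-1/2}^{1/2}|x-y|\,dx=\frac{1+\kappa^2}{4N^2}$$

to $\Delta(q,F)$. Therefore

$$\limsup_{N\to\infty}\frac{V}{\omega/4}\le\frac{1+\kappa^2}{1+2\kappa}=\kappa .$$

This proves that the lower constant in Theorem 3.3 is sharp. It also shows that the equal mixture can lose a factor approaching $\varphi$.

### 6.2 Minimizing the earlier bound can lose a factor of two

Fix $0<\beta<1$ and consider the sandwich on $[0,1]$ given by

$$F^\downarrow(t)=t+\beta\min(t,1-t),\qquad F^\uparrow(t)=t-\beta\min(t,1-t).$$

Here $h(u)=\beta\min(u,1-u)$ is concave, so $V=\omega/4=\beta/4$ and the equal mixture is minimax.

For $u<1/2$, the integrand of (1) equals $2\beta t^*$ at the threshold $t^*=u/(1+\beta)$. It is larger at every other threshold $t$:

- for $t<t^*$, it is at least $u-F^\uparrow(t)>2\beta t^*$;
- for $t^*<t<1-t^*$, it is at least $F^\downarrow(t)-F^\uparrow(t)>2\beta t^*$;
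- for $t\ge1-t^*$, it is at least $F^\downarrow(t)-u\ge1-2u+2\beta t^*$.

By symmetry, the minimizer of $B$ is unique almost everywhere. It takes quantiles of $F^\downarrow$ for $u<1/2$ and of $F^\uparrow$ for $u>1/2$. Against the CDF that equals $F^\uparrow$ below $1/2$ and $F^\downarrow$ from $1/2$ onwards, its total gap is

$$2\int_0^{1/2}\frac{2\beta u}{1+\beta}\,du=\frac{2}{1+\beta}\,V .$$

The factor tends to $2$ as $\beta\to0$.

### 6.3 Binary classification

Let $K=2$ and $s=1-f$, so that $\mathbf s(X)=\{L,1-L\}$ and $\omega=1$. Assume $L$ has no atoms, and let $t_u$ be its $u$-quantile. Set $q(u)=t_u$ for $u\le1/2$ and $q(1-u)=1-t_u$ for $u<1/2$.

For any feasible $S$ and $u<1/2$, the events $\{S\le t_u\}$ and $\{S>1-t_u\}$ partition $\{L\le t_u\}$ up to a null set. If their probabilities are $x$ and $u-x$, the gaps at levels $u$ and $1-u$ are $u-x$ and $x$. Hence $\Delta(q,F)=\int_0^{1/2}u\,du=1/8$ for every $F\in\mathcal F$, and (3) gives $V=\omega/8$.

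### 6.4 Discussion

**Bound variants.** The table summarizes our bounds. Every constant in it is sharp.

| Feasible scores | Lower bound on $V$ | Upper bound on $V$ |
|---|---|---|
| Arbitrary compact sets | $\omega/8$ | $\omega/4$ |
| Intervals, or sandwich only | $\omega/(4\varphi)$ | $\omega/4$ |
| Intervals with concave profile | $\omega/4$ | $\omega/4$ |

**Prior knowledge.** Suppose the test score lies within $\varepsilon$ of a reference score $S_0$. Then $\mathcal F$ is an $\infty$-Wasserstein ball, and $\omega=\mathbb P(|S_0-S_0'|\le2\varepsilon)$ for an independent copy $S_0'$. Theorem 3.3 determines $V$ within a factor $\varphi$ for every law of $S_0$. For Gaussian $S_0$, Theorem 3.6 gives $V=\omega/4$.

**Transforming the score.** Correia and Louizos suggest tightening their bounds by learning a transformation of the scores. Our results apply to the transformed score with its own overlap. All ranges that contain a given $t$ overlap, so $\mathbb P(L\le t<R)\le\sqrt\omega\le\sqrt{8V}$. A transformation can therefore make $V$ small only if, at each threshold, most prediction sets contain either all feasible labels or none.

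**Limitations.** Our results are worst-case statements, so they do not conflict with the empirical gains in [7] on particular shifts. They concern two-sided coverage error, and give no guarantee on set size or one-sided validity. For random rules the expectation is taken outside the absolute value. Some such convention is necessary, since returning all labels with probability $u$ and none otherwise has exact average coverage. Finally, for nonconcave profiles we determine the best universal constants, but not the value of each instance.

## 7 Conclusion

For interval scores, the overlap probability determines the minimax total coverage gap of label-free threshold calibration up to the golden ratio, and this factor is exact. With atomless endpoints, the equal mixture of the auxiliary distributions attains the upper bound, and it is minimax when the gap profile is concave. Improving its worst-case guarantee by more than a factor $\varphi$ requires test labels, further assumptions on the shift, or a different family of prediction sets.

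## A Proofs and Additional Theoretical Results

### A.1 The Gap Profile and the Upper Bound

We can rewrite (2) as

$$d(t,u)=\tfrac12\big(F^\downarrow(t)-F^\uparrow(t)\big)+|M(t)-u| . \tag{5}$$

Thus $h$ is nonnegative and $1$-Lipschitz, and $h(0)=h(1)=0$. The functions

$$a(c)=c-h(c),\qquad b(c)=c+h(c)$$

are nondecreasing on $[0,1]$.

**Lemma A.1.** *If $t_1\le t_2$ and $M(t_1)\le u\le M(t_2)$, then*

$$2h(u)\ge\inf_{t\in[t_1,t_2]}\big(F^\downarrow(t)-F^\uparrow(t)\big).$$

*Moreover, $F^\uparrow=a\circ M$ and $F^\downarrow=b\circ M$.*

*Proof.* For $t\le t_1$ we have $d(t,u)\ge u-F^\uparrow(t_1)=d(t_1,u)$. Similarly, $d(t,u)\ge d(t_2,u)$ for $t\ge t_2$. The infimum in (2) may therefore be restricted to $[t_1,t_2]$, and (5) gives the inequality. When $t_1=t_2=t$, this restriction gives $2h(M(t))=F^\downarrow(t)-F^\uparrow(t)$, which is the second claim. ∎

*Proof of Proposition 3.2.* Let $x,y$ be independent and uniform on $(0,1)$. The variables

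$$\tilde R=\inf\{t:F^\uparrow(t)>x\},\qquad \tilde L=\inf\{t:F^\downarrow(t)\ge y\}$$

are independent and have the laws of $R$ and $L$. We have $\tilde R<\tilde L$ exactly when some $t$ satisfies $F^\uparrow(t)>x$ and $F^\downarrow(t)<y$. With $u=(x+y)/2$ and $\ell=(y-x)/2$, this says that $h(u)<\ell$. Since $dx\,dy=2\,du\,d\ell$ and $h(u)\le\min(u,1-u)$,

$$\frac{1-\omega}2=\mathbb P(\tilde R<\tilde L)=\frac12-2\int_0^1h .$$

Hence $\int h=\omega/4$.

Next, split $(0,1)$ into $N$ equal cells with centers $u_j$, and choose $t_j$ with $d(t_j,u_j)\le h(u_j)+1/N$. Using $t_j$ on cell $j$ gives total gap at most $\int h+2/N$ for every $F\in\mathcal F$. Sorting the $t_j$ sorts the values $F(t_j)$ for all $F$ at once. This does not increase the total gap, because the monotone coupling is optimal. The result is a threshold rule, so $V\le\omega/4$.

The integrand of (1) is at least $d(q(u),u)\ge h(u)$, so $B(q)\ge\omega/4$. Also $B(q)\le\Delta(q,F^\downarrow)+\Delta(q,F^\uparrow)$, which completes (3).

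If there are no atoms, then $M(M^{-1}(u))=u$. By Lemma A.1, the two sides of the sandwich take the values $u\pm h(u)$ at $M^{-1}(u)$. This proves the last claim. ∎

### A.2 An Inequality for One Ramp

The golden ratio enters through the following lemma. We use $\kappa>1/2$, $\kappa(1+\kappa)=1$ and $1-2\kappa^2=\kappa^3$.

**Lemma A.2.** *Let $h$ be $1$-Lipschitz on $[0,z]$, with $0\le\eta:=h(0)=\min h<\tau:=h(z)$. Put $g(c)=\min_{[c,z]}h$. Suppose that every interval on which $g$ equals a constant $\ell$ has length at most $\ell$. Then there is a nondecreasing function $\lambda\le h$ on $[0,z)$, with $\lambda(0)=\eta$, such that*

$$r(\ell):=\sup\{c-h(c)+\lambda(c):\ 0\le c<z,\ \lambda(c)\le\ell\}$$

*satisfies*

$$\int_\eta^\tau\big(r(\ell)+\ell\big)\,d\ell\ \le\ \tau z-\kappa\int_0^zh+\frac{\kappa^3\tau^2}2 . \tag{6}$$

*Proof.* **Step 1: construction.** The function $g$ is nondecreasing and $1$-Lipschitz. Define

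$$G(c)=\max_{y\in[c,z]}\Big\{g(y)-\frac{y-c}2\Big\},\qquad D=G-g\ge0,\qquad D_0=D(0).$$

The function $G(c)-c/2$ is nonincreasing. Also $G(c)=\max_{x\ge0}\{g(\min(c+x,z))-x/2\}$ is nondecreasing. So $G$ is Lipschitz with $0\le G'\le1/2$ almost everywhere. Its endpoint values are $G(0)=\eta+D_0$ and $G(z)=\tau$, so $D(z)=0$.

Call a connected component of $\{D>0\}$ a *shadow*. On a shadow, $G(c)-c/2$ is locally constant, so $G'=1/2$. If a shadow has endpoints $x<y$, then $D(y)=0$, and $D(x)=0$ unless $x=0$. In particular,

$$\delta:=g(y)-g(x)=\frac{y-x}2+D(x),\qquad xD(x)=0. \tag{7}$$

Set $\lambda=g(x)$ on each shadow with left endpoint $x$, and $\lambda=g$ elsewhere. Then $\lambda$ is nondecreasing, $\lambda\le g\le h$, and $\lambda(0)=\eta$.

**Step 2: bounding $r$.** Let $\sigma(\ell)$ be the length of $\{c\in[0,z]:G(c)\le\ell\}$. The intervals $[g(x),g(y))$ belonging to distinct shadows are disjoint.

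Suppose $\ell\in[\eta,\tau)$ lies in none of them, and let $\lambda(c)\le\ell$. If $c$ is in no shadow, then $G(c)=\lambda(c)\le\ell$. If $c$ is in a shadow, then $g(x)\le\ell$ forces $g(y)\le\ell$, so $G(c)\le G(y)=g(y)\le\ell$. In both cases $c\le\sigma(\ell)$. Hence $r(\ell)\le\sigma(\ell)$.

Suppose instead that $\ell\in[g(x),g(y))$ for some shadow. Then $\lambda(c)\le\ell$ implies $c<y$ and $\lambda(c)\le g(x)$. Since $c-h(c)\le c-g(c)\le y-g(y)$, we get $r(\ell)\le y-\delta$. By (7),

$$\int_{g(x)}^{g(y)}r\ \le\ \delta(y-\delta)=\frac{y^2-x^2}4-D(x)^2\ \le\ \int_{g(x)}^{g(y)}\sigma-D(x)^2 .$$

The last step uses $\int_{G(x)}^{G(y)}\sigma=\int_x^y(c/2)\,dc$. Summing over the shadows and the remaining levels gives

$$\int_\eta^\tau r\ \le\ \int_\eta^\tau\sigma-D_0^2=\tau z-\int_0^zG-D_0^2 . \tag{8}$$

**Step 3: bounding $\int G$.** We claim that

$$\int_0^z\big[\kappa G(1-2G')+D\big]\ \ge\ \int_0^z(h-g)+D_0^2 . \tag{9}$$

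Both terms of the left integrand are nonnegative.

Call a maximal nondegenerate interval on which $g$ is constant a *flat*. If $h(c)>g(c)$, then $0<c<z$ and $g$ is constant near $c$. So $h=g$ outside the flats and at their endpoints. On a flat of length $k$, the Lipschitz property therefore gives $\int(h-g)\le k^2/4$.

On that flat, $D$ is nondecreasing. It vanishes on an initial segment of some length $j\in[0,k]$, where $G'=0$ and $G=g\ge k$. On the rest of the flat it has slope $1/2$. The flat thus contributes at least

$$\kappa kj+\frac{(k-j)^2}4\ \ge\ \frac{k^2}4$$

to the left side of (9). The flats together account for $\int_0^z(h-g)$.

Let $W$ be the complement of the flats. Almost everywhere, $D'\ge0$ on the flats, and $D'=\frac12-g'\ge-\frac12$ where $D>0$. Hence

$$D_0^2=-\int_0^z2DD'\le\int_WD .$$

This proves (9).

Now substitute $D=G-g$ and $\int_0^z2GG'=\tau^2-(\eta+D_0)^2$ into (9), and multiply by $\kappa$. We obtain

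$$\int_0^zG\ \ge\ \kappa\int_0^zh+\kappa D_0^2+\kappa^2\big(\tau^2-(\eta+D_0)^2\big). \tag{10}$$

**Step 4: conclusion.** By (8) and (10), the left side of (6) is at most $\tau z-\kappa\int_0^zh$ plus

$$\frac{\tau^2-\eta^2}2-(1+\kappa)D_0^2-\kappa^2\tau^2+\kappa^2(\eta+D_0)^2=\frac{\kappa^3\tau^2}2-\frac\kappa2\,(2D_0-\kappa\eta)^2 .$$

Dropping the square gives (6). ∎

### A.3 Proof of Theorem 3.3

The upper bound is part of Proposition 3.2, and Sections 6.1 and 6.2 prove sharpness. It remains to construct $F_1$ and $F_2$. Here $h$ is again the gap profile.

**Step 1: anchors and ramps.** Call $v\in[0,1]$ an *anchor* if

$$\max\{h(c),|c-v|\}\ge h(v)\quad\text{for all }c\in[0,1]. \tag{11}$$

Equivalently, no point at distance less than $h(v)$ from $v$ has a smaller value of $h$. The anchors form a closed set containing all zeros of $h$, including $0$ and $1$.

Fix a component $(v,v')$ of the complement of this set. Let $p$ maximize $h$ on $[v,v']$, and put $T=h(p)>0$ and $\tau=\kappa T$. Then $T-\tau=\kappa\tau$. By the Lipschitz property,

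$$c\le p\le c'\ \text{ and }\ h(c),h(c')\le\tau\quad\Longrightarrow\quad c'-c\ge2\kappa\tau>\tau . \tag{12}$$

If $\min_{[v,p]}h<\tau$, let $z$ be the last point of $[v,p]$ where $h\le\tau$, and call $[v,z)$ a *rising ramp*. Note that $h(z)=\tau$ and $z<p$. If $\min_{[p,v']}h<\tau$, define a *falling ramp* $(z',v']$ symmetrically. On the part of $[v,v']$ outside these ramps, $h\ge\tau$.

We check that Lemma A.2 applies to $h$ on $[v,z]$, after translation. Consider any $c\in(v,z]$ with $h(c)=\min_{[c,z]}h$. Since $c$ is not an anchor, some $c'$ satisfies $|c'-c|<h(c)\le\tau$ and $h(c')<h(c)$. This point is not in $[c,p]$, and by (12) it is not to the right of $p$. So

$$c-h(c)<c'<c,\qquad h(c')<h(c). \tag{13}$$

This has two consequences.

- We have $h(v)=\min_{[v,z]}h$. Otherwise apply (13) to a minimizer $c$. Then $c'<v$, $v-c'<h(v)$ and $h(c')<h(v)$, contradicting (11).
- A flat at level $\ell$ has length at most $\ell$. Apply (13) to its right endpoint, where $h=\ell$, and use that $h\ge\ell$ on the flat.

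The lemma thus supplies a function $\lambda$ on each rising ramp and, by reflection, on each falling ramp. Set $\lambda=h$ outside the ramps. Then $\lambda=h$ at every anchor. Define

$$(H_1,H_2)=\begin{cases}(a,\ a+2\lambda)&\text{on rising ramps},\\ (b-2\lambda,\ b)&\text{on falling ramps},\\ (a,\ b)&\text{elsewhere}.\end{cases}$$

Two ramps can share only an anchor, where these formulas agree. We have $a\le H_1\le H_2\le b$.

The function $H_2$ differs from $b$ only on rising ramps. On such a ramp it is nondecreasing and satisfies $b(v)\le H_2(c)\le b(c)$. Hence $H_2$ is nondecreasing on $[0,1]$, and by symmetry so is $H_1$. Finally, set

$$F_i(t)=\lim_{t'\downarrow t}H_i(M(t')),\qquad i=1,2.$$

By Lemma A.1, these are CDFs between $F^\uparrow$ and $F^\downarrow$.

**Step 2: both CDFs are feasible.** For $H\in\{H_1,H_2\}$ and $c_1\le c_2$, we claim that

$$[b(c_1)-H(c_1)]+[H(c_2)-a(c_2)]\ \ge\ 2\min_{[c_1,c_2]}h . \tag{14}$$

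By symmetry, take $H=H_2$. Both brackets are nonnegative, and there are three cases.

- If $c_2$ is in no rising ramp, the second bracket is $2h(c_2)$.
- If $c_2$ is in a rising ramp $[v,z)$ and $c_1\le v$, the second bracket is $2\lambda(c_2)\ge2h(v)$.
- If both points are in the same rising ramp, the sum is $2h(c_1)+2\lambda(c_2)-2\lambda(c_1)\ge2h(c_1)$.

For $t_1<t_2$, inequality (14) and Lemma A.1 give

$$\begin{aligned}H(M(t_2))-H(M(t_1))&\ge\inf_{t\in[t_1,t_2]}\big\{F^\downarrow(t)-F^\downarrow(t_1)+F^\uparrow(t_2)-F^\uparrow(t)\big\}\\&\ge\mathbb P(t_1<L,\ R\le t_2).\end{aligned}$$

The second line holds because, for each $t$, the event implies $t_1<L\le t$ or $t<R\le t_2$.

Let $\nu_i$ be the measure with CDF $F_i$. Letting $t_1$ and $t_2$ approach the endpoints of an open interval $O$ from inside yields $\nu_i(O)\ge\mathbb P([L,R]\subset O)$. An interval contained in an open set lies in one of its components, so the inequality extends to all open sets. Since $\mathbf s(X)=[L,R]$, Theorem 2.1 gives $F_i\in\mathcal F$.

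**Step 3: reduction to a pointwise bound.** Let $\mu=(H_1+H_2)/2$. This function is nondecreasing, and $\mu(c)=c$ at anchors and outside the ramps. Since $H_2-H_1=2\lambda$,

$$\rho(c,u):=\frac{|H_1(c)-u|+|H_2(c)-u|}2=\max\{\lambda(c),\ |\mu(c)-u|\}.$$

Put $\psi(u)=\inf_{c\in[0,1]}\rho(c,u)$, which is $1$-Lipschitz. By the definition of $F_i$,

$$\frac{|F_1(t)-u|+|F_2(t)-u|}2\ \ge\ \psi(u)\qquad\text{for all }t\in[-\infty,\infty]. \tag{15}$$

It therefore suffices to prove $\int_0^1\psi\ge\kappa\int_0^1h$.

**Step 4: the bound at anchors.** We show that $\rho(c,v_0)\ge h(v_0)$ for every anchor $v_0$ and every $c$. If $c$ is in no ramp, this is (11). By symmetry, the remaining case is that $c$ lies in the rising ramp $[v,z)$ of a component $(v,v')$. Then $\lambda(c)\ge h(v)$ and $v\le\mu(c)\le z$.

- If $v_0\le v$, then $\rho(c,v_0)\ge\max\{h(v),v-v_0\}\ge h(v_0)$ by (11).
- If $v_0\ge v'$, then $\rho(c,v_0)\ge v_0-z\ge h(v_0)$. The last inequality follows from (11) when $h(v_0)>\tau=h(z)$, and from (12) otherwise.

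Thus $\psi\ge h$ on the set of anchors.

**Step 5: the bound between anchors.** Fix a component $(v,v')$ and a point $u$ in it. For $c\le v$ we have $\mu(c)\le v$, so Step 4 gives

$$\rho(c,u)\ge\max\{\rho(c,v),\ u-v\}\ge\max\{h(v),\ u-v\}=\rho(v,u).$$

The same argument applies to $c\ge v'$. The infimum defining $\psi(u)$ may therefore be restricted to $c\in[v,v']$.

Suppose $\psi(u)<\ell<\tau$. Then some $c\in[v,v']$ has $\lambda(c)<\ell$ and $|\mu(c)-u|<\ell$. This $c$ lies in a ramp of the component, because $\lambda=h\ge\tau$ on the rest of $[v,v']$. If it lies in the rising ramp, then $\ell>h(v)$ and $u-v<r(\ell)+\ell$, with $r$ as in Lemma A.2.

Define $e_-(\ell)=r(\ell)+\ell$ when the rising ramp exists and $\ell>h(v)$, and $e_-(\ell)=0$ otherwise. Define $e_+$ in the same way for the falling ramp. We have shown that

$$\big|\{u\in(v,v'):\psi(u)<\ell\}\big|\le e_-(\ell)+e_+(\ell),\qquad0<\ell<\tau . \tag{16}$$

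If the rising ramp exists, the Lipschitz property gives $\int_z^p(T-h)\ge(T-\tau)^2/2=\kappa^2\tau^2/2$. Combining this with (6) and $\tau=\kappa T$, we get

$$\int_0^\tau e_-\ \le\ \kappa\int_v^z(T-h)+\frac{\kappa^3\tau^2}2\ \le\ \kappa\int_v^p(T-h).$$

If there is no rising ramp, the outer inequality is trivial. Likewise, $\int_0^\tau e_+\le\kappa\int_p^{v'}(T-h)$. Integrating (16) over $\ell$ now gives

$$\int_v^{v'}\psi\ \ge\ \tau(v'-v)-\kappa\int_v^{v'}(T-h)=\kappa\int_v^{v'}h .$$

Sum over the countably many components and add the bound of Step 4. This yields $\int_0^1\psi\ge\kappa\int_0^1h=\omega/(4\varphi)$. Taking $t=q(u)$ in (15) and integrating proves (4). ∎

### A.4 Proof of Theorem 3.6

For $\theta\in[-\infty,\infty]$, let $S_\theta=\max\{L,\min(\theta,R)\}$. Its CDF $F_\theta\in\mathcal F$ equals $F^\uparrow(t)$ for $t<\theta$ and $F^\downarrow(t)$ for $t\ge\theta$.

Let $h'$ be the right derivative of $h$, with $h'(1):=-1$. By concavity, the function

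$$\Pi(t)=\frac{1-h'(M(t))}2$$

is nondecreasing and right-continuous, with values in $[0,1]$. It is thus the CDF of a random variable $\Theta$ in $[-\infty,\infty]$. For real $t$ and $c=M(t)$, Lemma A.1 and concavity give

$$\begin{aligned}\mathbb E|F_\Theta(t)-u|&\ge\Pi(t)\big(b(c)-u\big)+\big(1-\Pi(t)\big)\big(u-a(c)\big)\\&=h(c)+h'(c)(u-c)\ \ge\ h(u).\end{aligned} \tag{17}$$

For $t=\pm\infty$, the gap is $1-u$ or $u$, which is also at least $h(u)$. Hence $\mathbb E\,\Delta(q,F_\Theta)\ge\omega/4$ for every $q$, and $V=\omega/4$.

It remains to check the two sufficient conditions. If $\omega=1$, then $h(u)\le\min(u,1-u)$ and $\int h=1/4$ force $h(u)=\min(u,1-u)$. In the second case, $M$ is continuous and the density $\gamma=dF^\downarrow/dM$ is nonincreasing. So

$$u+h(u)=F^\downarrow(M^{-1}(u))=\int_0^u\gamma(M^{-1}(x))\,dx$$

is concave. ∎

### A.5 Finite Samples and Ties

*Proof of Proposition 4.1.* Let $\nu$ be the empirical distribution of the $2m$ values $M(L_j),M(R_j)$. Since $M$ is continuous, $\mathbb E\nu$ is the uniform distribution. By (5) and Lemma A.1,

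$$\sup_{F\in\mathcal F}\Delta(\hat q,F)\le\int h\,d\nu+\int_0^1|M(\hat q(u))-u|\,du=\int h\,d\nu+\int_0^1\big|\nu([0,x])-x\big|\,dx .$$

The first term has expectation $\omega/4$. The quantity $\nu([0,x])$ is an average of $m$ independent variables in $[0,1]$ with mean $x$. So the second term has expectation at most $\int_0^1\sqrt{x(1-x)/m}\,dx=\pi/(8\sqrt m)$.

The rule $\hat q_w$ rounds $\hat q$ up to the next $s_i$. The remaining claim follows from $d(t',u)\le d(t,u)+F^\downarrow(t')-F^\downarrow(t)$ for $t'\ge t$. ∎

*Comparison with the $n$-sample gap of [7].* Let $q$ be the quantile function of an atomless calibration score distribution, and put $\Gamma=F\circ q$. Let $\hat U$ be the empirical CDF of $n$ independent uniform variables. The definition in [7] reads

$$\Delta_{P,Q}=\int_0^1\big|\mathbb E\,\hat U^{-1}(u)-\mathbb E\,\Gamma(\hat U^{-1}(u))\big|\,du .$$

The mean $\mathbb E\,\hat U^{-1}(u)=\lceil nu\rceil/(n+1)$ is within $1/n$ of $u$. Since $\Gamma$ is nondecreasing with values in $[0,1]$,

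$$\mathbb E\int_0^1\big|\Gamma(\hat U^{-1}(u))-\Gamma(u)\big|\,du=\int_{(0,1)}\mathbb E|\hat U(x)-x|\,d\Gamma(x)\le\frac1{2\sqrt n}.$$

The triangle inequality gives $\Delta_{P,Q}\ge\Delta(q,F)-1/(2\sqrt n)-1/n$.

*Proof of Remark 3.4.* Let $S\sim F$ be feasible, and let $U$ be an independent uniform variable on $[0,1]$. For $\zeta\in[0,\varepsilon]$, the score $\min\{S+\zeta+\varepsilon^2U,\ R\}$ is feasible and has no atoms. Its CDF $F^\zeta$ satisfies

$$F(t-\zeta-\varepsilon^2)\le F^\zeta(t)\le F(t-\zeta)+\mathbb P(t-\varepsilon<R\le t).$$

For $\zeta$ uniform on $[0,\varepsilon]$, it follows that

$$\mathbb E_\zeta\big|F^\zeta(t)-F(t-\zeta)\big|\le\varepsilon+\sup_x\mathbb P(x-\varepsilon<R\le x).$$

The right side does not depend on $t$ or $F$, and it tends to zero with $\varepsilon$. Apply this perturbation to the alternatives in (15) or (17). Those inequalities hold at every threshold, in particular at $t-\zeta$. Averaging over $\zeta$, integrating over $u$ and letting $\varepsilon\to0$ gives the same lower bounds over continuous CDFs. ∎
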